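# Tight Utility–Storage Tradeoffs under Changing Statistics in Energy Harvesting Networks with Quadratic Dual Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-aided control lets an energy harvesting network run near-optimally with small batteries, and its fast convergence is meant to pay off when the statistics change. We determine how large that payoff can be. The network has buffers of size $B$ and a finite observed state, drawn independently in each slot from an unknown, time-varying distribution. Loss is the long-run shortfall of per-slot utility from the stationary optimum of the current distribution. We assume that buffers can be steered away from their limits, that the dual function has quadratic growth and, for the lower bounds, that the optimal multiplier moves smoothly along some segment of distributions. With one change per $T$ slots on average, the minimax loss is $\Theta(\min\{B^{-1},\,B^{-2}+(BT)^{-1/2}\})$. With total variation $1/T$ per slot, the last term becomes $T^{-2/3}$. If the mean oscillation over $n$ slots is bounded by a modulus $\omega(n)$, the minimax loss is $\Theta(\min_{n\le B^2}\{1/n+\omega(n)/\sqrt n\})$. One algorithm, guarded dual learning, attains all these rates without knowing the type or speed of change. The bounds have no logarithmic gaps.

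## I. Introduction

An energy harvesting network uses batteries and data buffers to absorb fluctuations in its energy supply and its channels. Larger buffers give higher utility, at the price of hardware and delay. The statistics of the fluctuations are rarely known, and they change with weather, daylight and traffic.

The tradeoff is well studied for fixed statistics. Backpressure loses $O(1/B)$ utility with buffers of size $B$ [2]. Huang [1] applied the dual learning method of [3] to these networks. Under a polyhedral condition, his algorithm LEM has loss $O(\epsilon)$, with battery size and convergence time $O(\epsilon^{-2/3}\log^2(1/\epsilon))$. For smooth problems, the natural limit is a loss of order $1/B^2$ [5], [6]. Learning attains the corresponding average backlog up to logarithms [4].

The motivation for fast convergence in [1] is a changing environment, but its theorems concern a fixed one. Later algorithms detect changes and learn again [8], [9], or give guarantees on each interval of constant statistics [11]. Backpressure needs no such mechanism, since its guarantee survives arbitrary changes (compare [7]). This leaves the motivating question open: *given the buffer size and the rate of change, how much utility must be lost, and when does learning improve on backpressure?*

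We answer this question up to constant factors, measuring loss against the stationary optimum of the current distribution. The answer holds for every finite-state network with independent states, steerable buffers, quadratic dual growth and a smoothly moving multiplier (Assumptions 1–3). The minimax loss has order $\min\{B^{-1},B^{-2}+\Delta\}$, with $\Delta$ as follows.

| Changes allowed | $\Delta$ |
|---|---|
| One change per $T$ slots, on average | $(BT)^{-1/2}$ |
| Total variation $1/T$ per slot | $T^{-2/3}$ |
| Mean oscillation $\min\{1,(n/T)^\beta\}$ over $n$ slots, $\frac12\le\beta\le1$ | $T^{-2\beta/(2\beta+1)}$ |
| The same, with $0<\beta\le\frac12$ | $B^{2\beta-1}T^{-\beta}$ |

The closest results outside learning-aided control come from nonstationary online learning. Variation budgets were studied in [14]. Without buffers, tracking a mean in squared error costs a logarithmic amount per change [16], or about $T^{-2/3}$ per slot under a variation budget [15]. Per-slot benchmarks with long-term constraints, but without hard capacities, appear in [13]. Neely [10] proves a converse for convergence time under fixed statistics, and Asgari and Neely [12] obtain optimal storage regret against classes of policies. To our knowledge, no earlier work gives matching bounds jointly in the buffer size and the rate of change.

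Under the assumptions above, our contributions are these.

- We give one policy whose loss on every path of distributions is bounded by an explicit functional of that path (Theorem 1).
- We prove matching lower bounds for every oscillation modulus, and for a scale of classes running from the number of changes to total variation (Theorem 2).
- We show that the speed of estimation does not determine the loss. With abrupt changes, the loss can be polynomially larger than both $B^{-2}$ and the squared estimation error. With rough changes, it can be polynomially smaller than both that error and $B^{-1}$.

Section II gives the model and Section III the algorithm. Section IV states the results, Section V verifies the assumptions for a multihop network, and Section VI concludes. The longer proofs are in the appendices.

## II. The System Model

### A. The Network and Buffer Model

Time is slotted. The network has $d$ buffers, counting both data queues and batteries, with levels $X(t)\in[0,B]^d$ for an integer $B$. In slot $t$ the controller observes a state $z(t)$ in a finite set $\mathcal Z$, which describes the channels and the harvestable energy.

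An action is a pair $(r,y)$, where $r$ is the utility earned in the slot and $y$ is the net change of the buffers:
$$X(t+1)=X(t)+y(t).$$
In state $z$ the actions form a compact set $\mathcal A_z\subset\mathbb R\times\mathbb R^d$, on which $|r|,|y|\le Y$. Here $|\cdot|$ is the Euclidean norm. At level $X$, only a nonempty compact subset $\mathcal A_z(X)$ is feasible, and its actions keep $X+y$ in $[0,B]^d$. This subset also encodes energy availability.

In the network of [1], an action consists of admissions, powers, link rates and harvested amounts. The utility $r$ is that of the admitted data, less a charge for dropped data.

### B. The Model of Changing Statistics

The states are independent, and $z(t)$ has distribution $\pi_t$. The *path* $\boldsymbol\pi=(\pi_t)$ is fixed in advance and unknown to the controller. It lies in a known compact convex set $\mathcal P$ of distributions whose entries are all at least $\pi_{\min}>0$.

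Write $\langle f_t\rangle=\limsup_{H\to\infty}\frac1H\sum_{t<H}f_t$, and let
$$\operatorname{osc}_t(n)=\max_{t\le s,s'\le t+n}|\pi_s-\pi_{s'}|.$$
We consider two families of path classes.

- For $p\in[0,1]$ and $T\ge1$, the class $\mathcal V_p(T)$ contains the paths with $\langle|\pi_{t+1}-\pi_t|^p\rangle\le1/T$, where $0^0=0$. Thus $p=0$ counts changes and $p=1$ measures total variation.
- A *modulus* is a nondecreasing function $\omega:\mathbb N\to[0,2]$ with $\omega(n)/n$ nonincreasing. The class $\mathcal C(\omega)$ contains the paths with $\langle\operatorname{osc}_t(n)\rangle\le\omega(n)$ for all $n$. This is an averaged modulus of continuity in the sense of [18].

### C. Utility Loss

Define the dual functions and the stationary optimum by
$$g_z(\lambda)=\max_{(r,y)\in\mathcal A_z}(r+\lambda\cdot y),\qquad g_\pi=\sum_z\pi_zg_z,\qquad U(\pi)=\inf_{\lambda\in\mathbb R^d}g_\pi(\lambda).$$
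By duality, $U(\pi)$ is the best mean utility of a randomized rule that balances every buffer under $\pi$. Put $G_\pi=g_\pi-U(\pi)$.

The *loss* of a policy on a path is $\langle U(\pi_t)-\mathbb E\,r(t)\rangle$. The *minimax loss* $\epsilon^*(B,\mathcal C)$ is the infimum, over causal randomized policies, of the supremum of the loss over the class $\mathcal C$.

Constants $c,C>0$ depend only on the network and $\mathcal P$. They never depend on $B$, $T$, $p$, $\omega$ or the path. We write $\asymp$ for equality up to such constants.

### D. Discussion of the Model

The benchmark asks the controller to earn what it could earn if the current statistics were known and permanent. It is not a hindsight optimum. A controller may exceed it by storing energy while energy is cheap and spending it later. Our lower bounds must therefore account for such gains.

We average per-slot utility, whereas [1] takes the utility of average rates. For concave utilities, Jensen's inequality transfers our utility guarantees to that objective. Our lower bounds concern per-slot utility only.

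## III. Algorithm Design via Guarded Learning

### A. Design Approach

Let $x(t)=X(t)-\frac B2\mathbf 1$. Backpressure maximizes $r+\lambda\cdot y$ at the price $\lambda=-x/V$, with $V$ proportional to $B$. Its feedback gain $1/V$ turns noise into a loss of order $1/V$.

A learned multiplier $a$ permits a smaller gain $1/n$. The buffers then wander by about $\sqrt n$ around their target. If the price now moves by $J$, this displacement is corrected at the new price, which can cost $J\sqrt n$.

We limit this cost in two ways. First, we place the target at $x=-Va$, where backpressure would hold the buffers if $a$ were correct. With $W=x+Va$, the price
$$\lambda=a-\eta W=(1-V\eta)\,a+V\eta\,(-x/V)$$
then moves from the learned multiplier to the backpressure price as the gain $\eta$ rises to $1/V$. Second, we double $\eta$ whenever $|W|$ crosses one of a sequence of guard radii, and we keep it raised for about $n$ slots.

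### B. Guarded Dual Learning

Let $\lambda^*(\pi)$ minimize $g_\pi$. Set $V=B/C_0$, where the constant $C_0$ is fixed in Appendix B. The only free parameter is an integer $n\in[V,V^2]$. Define
$$b=\sqrt n,\qquad I=\lfloor\log_2(n/V)\rfloor,\qquad \eta_i=\frac{2^{i-I}}V,\qquad R_i=(2-2^{-i/3})\,b$$
for $0\le i\le I$. Then $2^i\le n\eta_i<2^{i+1}$. Let $\ell(W)$ be the largest $i\in\{1,\dots,I\}$ with $|W|>R_i$, or $0$ if there is none.

**Guarded Dual Learning, GDL($n$).** Frame $j$ consists of the slots $jn\le t<(j+1)n$. Choose any $\hat\pi_{-1}=\hat\pi_0\in\mathcal P$, and set $i_{-1}=0$.

- **Estimation.** At the start of frame $j\ge1$, let $\hat\pi_j$ be the projection onto $\mathcal P$ of the empirical distribution of frame $j-1$. *Flag* frame $j$ if $|\hat\pi_j-\hat\pi_{j-1}|>b/V$.
- **Dual learning.** In slot $t$ of frame $j$, set
$$q_t=\hat\pi_{j-1}+\frac{t-jn}{n}(\hat\pi_j-\hat\pi_{j-1}),\qquad a_t=\lambda^*(q_t),\qquad W_t=x(t)+Va_t.$$
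- **Guard.** With probability $1/n$, independently of everything else, *reset* the level to $i_t=\ell(W_t)$. Otherwise set $i_t=\max\{i_{t-1},\ell(W_t)\}$. Let $\eta(t)=1/V$ in a flagged frame, and $\eta(t)=\eta_{i_t}$ otherwise.
- **Control.** Set $\lambda(t)=a_t-\eta(t)W_t$, and choose a feasible action maximizing $r+\lambda(t)\cdot y$. ◇

### C. Remarks on GDL

Solving the empirical dual problem and adding a queue correction comes from [1], [3]. The new elements are the moving target $-Va_t$ and the guard. GDL uses only feasible actions, so it never overdraws a battery or overflows a buffer. Like LEM, it is centralized in general. The parameter $n$ can be selected online by a standard experts algorithm [19], as described in Appendix B.

### D. The Lyapunov Function

Define
$$L_t=\frac{|x(t)|^2}{2V}-\Big(\frac1V-\eta(t)\Big)\frac{|W_t|^2}{2}.$$

**Lemma 1.** On every sample path of GDL($n$),
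$$\begin{aligned}\lambda(t)\cdot y(t)\le{}&L_t-L_{t+1}+\tfrac12Y^2\eta(t)+(2b+Y)\,|a_{t+1}-a_t|\,\mathbf 1\{\eta(t)<1/V\}\\&+\tfrac12\big(\eta(t+1)-\eta(t)\big)^+|W_{t+1}|^2.\end{aligned}\tag{1}$$

*Proof.* Update $x$, $a$ and $\eta$ in this order. The first update changes $L$ by $-\lambda(t)\cdot y(t)+\eta(t)|y(t)|^2/2$. The second increases it by at most $(1-V\eta(t))\,|W_t+y(t)|\,|a_{t+1}-a_t|$. Here $\eta(t)<1/V$ implies $|W_t|\le2b$. The third changes $L$ by $(\eta(t+1)-\eta(t))|W_{t+1}|^2/2$. ∎

## IV. Performance Analysis

### A. Assumptions

**Assumption 1 (steering).** There are $b_0,\rho>0$ such that the following holds for all large $B$. If $X\in[b_0,B-b_0]^d$, then $\mathcal A_z(X)=\mathcal A_z$ for all $z$. For any other $X$ and any $\pi\in\mathcal P$, there are actions $(r_z,y_z)\in\mathcal A_z(X)$ with $\sum_z\pi_z\,y_z\cdot x\le-\rho|x|$, where $x=X-\frac B2\mathbf 1$. ◇

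**Assumption 2 (quadratic growth).** There is $\mu>0$ such that, for every $\pi\in\mathcal P$, the function $g_\pi$ has a minimizer $\lambda^*(\pi)$ with
$$G_\pi(\lambda)\ge\mu\min\{|\lambda-\lambda^*(\pi)|,\ |\lambda-\lambda^*(\pi)|^2\}\quad\text{for all }\lambda.\quad◇$$

**Assumption 3 (moving multiplier).** The set $\mathcal P$ contains a segment $\pi^\theta=\pi^0+\theta v$, $|\theta|\le\theta_{\max}$, with $|v|=1$ and $\theta_{\max}>0$. On it, $\Lambda(\theta)=\lambda^*(\pi^\theta)$ is twice continuously differentiable, and $\Lambda'(0)\ne0$. ◇

Assumption 2 allows the dual function to have kinks. Assumption 3 is used only for the lower bounds.

### B. Performance Results

The first theorem is a guarantee for every individual path.

**Theorem 1.** Under Assumptions 1 and 2, there is $B_0$ such that the following hold for all $B\ge B_0$.

(a) For every path, initial buffer vector, horizon $H$ and integer $n\in[V,V^2]$, GDL($n$) satisfies
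$$\sum_{t<H}\big(U(\pi_t)-\mathbb E\,r(t)\big)\le C\Big[B+\frac Hn+\sum_{t<H}\min\Big\{\frac{\operatorname{osc}_t(n)}{\sqrt n},\frac1B\Big\}\Big].$$

(b) There is a policy, depending only on the network, $\mathcal P$ and $B$, whose loss on every path is at most
$$C\min_{1\le n\le B^2}\Big[\frac1n+\Big\langle\min\Big\{\frac{\operatorname{osc}_t(n)}{\sqrt n},\frac1B\Big\}\Big\rangle\Big].\tag{2}$$

*Proof.* The proof is in Appendix B. ∎

Thus each stretch of time is charged the smaller of two costs: that of learning and that of backpressure. The second theorem shows that (2) is tight on both families of classes.

**Theorem 2.** Under Assumptions 1–3, there is $B_0$ such that the following hold for all $B\ge B_0$.

(a) For every $p\in[0,1]$ and $T\ge1$,
$$\epsilon^*(B,\mathcal V_p(T))\asymp\min\Big\{\frac1B,\ \frac1{B^2}+\big(TB^{1-p}\big)^{-2/(4-p)}\Big\}.$$

(b) For every modulus $\omega$,
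$$\epsilon^*(B,\mathcal C(\omega))\asymp\min_{1\le n\le B^2}\Big[\frac1n+\frac{\omega(n)}{\sqrt n}\Big].$$

The policy of Theorem 1(b) attains all of these rates.

*Proof.* The proof is in Appendix C. ∎

The table in Section I follows by taking $p=0$, $p=1$ and $\omega(n)=\min\{1,(n/T)^\beta\}$. We discuss three consequences.

*Abrupt changes.* For small $\epsilon$, the least $B\ge B_0$ that gives loss $\epsilon$ on $\mathcal V_0(T)$ has order
$$\min\Big\{\frac1\epsilon,\ \frac1{\sqrt\epsilon}+\frac1{\epsilon^2T}\Big\}.$$
Learning therefore improves on the storage order of backpressure exactly when $T\gg1/\epsilon$. It reaches the stationary order $\epsilon^{-1/2}$ only when $T$ is at least of order $\epsilon^{-3/2}$, although $1/\epsilon$ samples already estimate the multiplier with squared error $O(\epsilon)$.

Interval-by-interval analysis does not give this rate. Paying the usual $O(B)$ transient at each change yields $B^{-2}+B/T$. At $B=T^{2/3}$, this bound is no better than $T^{-2/3}$ even if only part of the buffer is used. The backpressure bound is also $T^{-2/3}$. The optimum is $T^{-5/6}$.

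*A plateau.* For $\frac12\le\beta\le1$, let $B_*=T^{\beta/(2\beta+1)}$. The loss has order $B_*^{-2}$ throughout $B_*\le B\le B_*^2$. Extra storage in this range brings only a constant factor.

*A threshold at $\beta=\frac12$.* For $\beta<\frac12$ there is no plateau. When $B_*\ll B\ll\sqrt T$, the loss $B^{2\beta-1}T^{-\beta}$ is below both $1/B$ and the squared-error estimation rate $T^{-2\beta/(2\beta+1)}$ [20].

Finally, consider the polyhedral setting of [1]. If its linear growth condition holds uniformly on $\mathcal P$, then (3) below shows that $\lambda^*$ is constant, so there is nothing to learn. If instead the optimal operating point of a discrete network changes within $\mathcal P$, a standard degeneracy argument settles the question.

**Proposition 1.** Suppose that every $\mathcal A_z$ is finite, Assumption 1 holds, and $U$ is not affine on $\mathcal P$. Then $\epsilon^*(B,\mathcal C)\asymp1/B$ for large $B$ and every class $\mathcal C$ containing the constant paths.

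*Proof.* The proof is at the end of Appendix C. ∎

## V. A Multihop Example

Consider a data collection tree of any size. Node $k$ has a data queue and a battery. Its link state $s_k$ and harvestable energy $h_k$ lie in $\{0,1\}$. In each slot the node can:

- admit $A_k\in[0,1]$ units of data, for utility $\log(1+A_k)$;
- harvest up to $h_k$ units of energy;
- spend power $P_k\in[0,2]$ and send up to $s_k\log(1+P_k)$ units to its parent;
- drop up to one unit of data, at unit cost.

An action is feasible if it uses only stored data and energy and causes no overflow. Assumption 1 holds because the buffer farthest from $B/2$ can be moved inward on its own, with probability at least $\pi_{\min}$.

Give data at node $k$ the price $-\upsilon_k$ and energy the price $\nu_k$. Let $w_k=\upsilon_k-\upsilon_{\mathrm{parent}(k)}$, with $\upsilon=0$ at the sink. Choose $\upsilon_k<1$ close to $1$ and strictly increasing with depth, and set $\nu_k=w_k/2$. Near this point,
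$$g_z=\sum_k\Big[\upsilon_k-1-\log\upsilon_k+h_k\nu_k+s_k\Big(w_k\log\frac{w_k}{\nu_k}-w_k+\nu_k\Big)\Big].$$

The gradient of $g_\pi$ vanishes at this point under two conditions. First, $(\mathbb Es_k)\log2$ equals the total admission rate $\sum_l(1/\upsilon_l-1)$ of the subtree rooted at $k$. Second, $\mathbb Eh_k=\mathbb Es_k$. These means lie in $(0,1)$, so a product distribution $\pi^0$ satisfies both conditions. The Hessian is the positive definite form
$$\sum_k\Big[\Big(\frac{d\upsilon_k}{\upsilon_k}\Big)^2+(\mathbb Es_k)\,w_k\Big(\frac{dw_k}{w_k}-\frac{d\nu_k}{\nu_k}\Big)^2\Big].$$

Let $\mathcal P$ be a small ball of distributions around $\pi^0$. Convexity and the implicit function theorem give Assumption 2 and show that $\lambda^*$ is smooth. Moving probability between two states that differ only in one $h_k$ changes $\nabla g_\pi$ to first order. This gives Assumption 3.

## VI. Conclusion

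For networks satisfying Assumptions 1–3, we determined the minimax loss against the current stationary optimum, up to constants, under abrupt changes, variation budgets and arbitrary oscillation moduli. One policy attains every rate. The constants depend on the network, and we have not studied their growth with its size. Markov states, higher-order smoothness of the path, and lower bounds under an average backlog constraint are not covered.

## Appendix A – Properties of the Dual Function

**Lemma 2.** Under Assumption 2, the following hold for all $\pi,q\in\mathcal P$.

(i) $|\lambda^*(\pi)-\lambda^*(q)|\le C|\pi-q|$ and $G_\pi(\lambda^*(q))\le C|\pi-q|^2$.

(ii) Let $a=\lambda^*(q)$, and let $(r_z,y_z)$ maximize $r+\lambda\cdot y$ over $\mathcal A_z$. Then
$$\sum_z\pi_z\,y_z\cdot(\lambda-a)\ge\pi_{\min}G_q(\lambda)-C|\pi-q|\,|\lambda-a|.$$

*Proof.* Each $g_z$ is convex and $Y$-Lipschitz. With $a=\lambda^*(q)$ and $a'=\lambda^*(\pi)$,
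$$G_\pi(a)+G_q(a')=\sum_z(\pi_z-q_z)\big(g_z(a)-g_z(a')\big)\le C|\pi-q|\,|a-a'|.\tag{3}$$
Assumption 2 gives $\min\{1,|a-a'|\}\le C|\pi-q|$. So $\lambda^*$ is Lipschitz at small distances, and hence on the whole convex set $\mathcal P$. Substituting this in (3) completes (i).

Since $a$ minimizes $g_q$, there are subgradients $\bar y_z\in\partial g_z(a)$ with $\sum_zq_z\bar y_z=0$. Put
$$D_z(\lambda)=g_z(\lambda)-g_z(a)-\bar y_z\cdot(\lambda-a)\ge0,\qquad\text{so that}\qquad\sum_zq_zD_z=G_q.\tag{4}$$
As $y_z\in\partial g_z(\lambda)$, we have $y_z\cdot(\lambda-a)\ge D_z(\lambda)+\bar y_z\cdot(\lambda-a)$. Average this under $\pi$. Then use $\pi_z\ge\pi_{\min}q_z$ and $|\sum_z\pi_z\bar y_z|\le C|\pi-q|$ to obtain (ii). ∎

## Appendix B – Proof of Theorem 1

Fix
$$C_0>4\max\Big\{2+\max_{\mathcal P}|\lambda^*|,\ \frac{2Y+1}{\rho}\Big\}.$$
Let $\mathcal F_t$ be the history after $\lambda(t)$ is computed and before $z(t)$ is observed.

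**Step 1: the surplus.** Define
$$S_t=\mathbb E\big[r(t)+\lambda(t)\cdot y(t)\mid\mathcal F_t\big]-U(\pi_t).$$
Call slot $t$ *interior* if $X(t)\in[b_0,B-b_0]^d$. In an interior slot, $S_t=G_{\pi_t}(\lambda(t))\ge0$.

In any other slot, $|x(t)|\ge B/4$ once $B\ge4b_0$. Then $|W_t|>2V\ge2b$, so $\lambda(t)=-x(t)/V$. Assumption 1 and $U(\pi_t)\le g_{\pi_t}(0)\le Y$ give $S_t\ge\rho C_0/4-2Y\ge1$. In particular, every slot with $|W_t|\le2b$ is interior.

Put $S=\sum_{t<H}\mathbb ES_t$. The sum to be bounded in part (a) equals
$$\mathcal R=\sum_{t<H}\mathbb E\,\lambda(t)\cdot y(t)-S.$$

**Step 2: reduction to the guard levels.** For frame $j$, let
$$e_j=\max_{t\in\text{frame }j}\max\{|\pi_t-\hat\pi_j|,\ |\pi_t-\hat\pi_{j-1}|\},\qquad m_j=\min\{e_j/b,\ 1/V\}.$$
These quantities are determined at the start of the frame. Put
$$M=B+n\sum_{j:\,jn<H}\mathbb Em_j,\qquad N_i=\sum_{t<H}\Pr\{i_t\ge i\}.$$

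For $t$ in frame $j$, we have $|q_t-\pi_t|\le e_j$. Lemma 2(i) also gives
$$|a_{t+1}-a_t|\le C|\hat\pi_j-\hat\pi_{j-1}|/n\le Ce_j/n.\tag{5}$$
Since $V\le n$, it follows that $|W_{t+1}-W_t|\le C$.

We now sum (1), treating its terms in turn.

- We have $|L_t|\le CB$.
- In an unflagged frame, $b|a_{t+1}-a_t|\le Cm_j$ by (5).
- In a flagged frame, the term with $a_{t+1}-a_t$ vanishes and $1/V\le2m_j$. The flag adds at most $Cnm_j$ to the terms involving the gain.
- The gain can increase only when $|W_t|\le2b$. So the last term of (1) is at most $Cn(\eta(t+1)-\eta(t))^+$.

The indicator $\mathbf 1\{i_t\ge i\}$ switches off only at a reset. Its expected number of switches on is therefore at most $1+N_i/n$. Also, $\sum_in\eta_i\le2n/V\le2V$. Together these bounds give
$$\mathcal R\le C_1\sum_{i=0}^I\eta_iN_i+CM-S\tag{6}$$
for a constant $C_1$.

**Step 3: the surplus pays for unnecessary guard levels.** Fix $2\le i\le I$. Call frame $j$ *good for $i$* if $e_j\le\kappa\eta_ib$, where $\kappa$ is a small constant. Call it *bad* otherwise.

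Let $E_t$ be the event $|W_t|>R_{i-2}$. On $E_t$ we have $\eta(t)\ge\eta_i/4$ and $|W_t|\ge b$. Hence
$$\zeta:=|\lambda(t)-a_t|=\eta(t)|W_t|\ge\eta_ib/4.$$
For small $\kappa$, this has two consequences in a good frame.

First, on $E_t$ we have $|\lambda(t)-\lambda^*(\pi_t)|\ge\zeta-Ce_j\ge\eta_ib/8$. Since $\eta_ib\le1$, Step 1 and Assumption 2 give
$$S_t\ge c\,n\eta_i^2\,\mathbf 1_{E_t}.\tag{7}$$

Second, suppose that $E_t$ holds and $i_t<i$. Then $|W_t|\le2b$, so the slot is interior and $\zeta\le2$. Apply Lemma 2(ii) with $q=q_t$, using $G_{q_t}(\lambda(t))\ge\mu\zeta^2/2$ and (5). This gives
$$\mathbb E[W_{t+1}-W_t\mid\mathcal F_t]\cdot\frac{W_t}{|W_t|}\le-c\zeta+Ce_j\le0.\tag{8}$$

Let $\gamma=R_i-R_{i-1}=(2^{1/3}-1)2^{-i/3}b$. Define
$$\psi(W)=\frac{\big((|W|-R_{i-1})^+\big)^2}{\gamma^2},\qquad\Theta_t=\begin{cases}1,&i_t\ge i,\\ \psi(W_t),&i_t<i.\end{cases}$$
Then $0\le\Theta_t\le1$. The gradient of $\psi$ is a nonnegative multiple of $W$ and is $(2/\gamma^2)$-Lipschitz.

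Every gap between consecutive radii is at least $cb(V/n)^{1/3}\ge c\sqrt V$. For large $B_0$, this exceeds the largest step of $W$. Thus $|W_{t+1}|\le R_{i-1}$ whenever $E_t$ fails.

Consider a slot in a good frame.

- If $i_t\ge i$, then $\Theta$ cannot increase. If also $E_t$ fails, a reset sends $\Theta$ to zero. Its expected change is at most $-(1-\mathbf 1_{E_t})/n$.
- If $i_t<i$, then $\Theta_{t+1}\le\psi(W_{t+1})$. By (8), the expected change is at most $C\gamma^{-2}\mathbf 1_{E_t}$.

In both cases,
$$\mathbf 1\{i_t\ge i\}\le n\,\mathbb E[\Theta_t-\Theta_{t+1}\mid\mathcal F_t]+C\,2^{2i/3}\,\mathbf 1_{E_t}.$$
Multiply by $\eta_i$. By (7) and $n\eta_i\ge2^i$, the last term becomes at most $C2^{-i/3}S_t$.

Now sum over the slots $t<H$ of good frames. Each bad frame has at most $n$ slots and changes $\Theta$ by at most one. If $F_i$ is the number of bad frames that start before $H$, we obtain
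$$\eta_iN_i\le n\eta_i(1+2\,\mathbb EF_i)+C\,2^{-i/3}S.\tag{9}$$

**Step 4: completion of part (a).** The gains form a geometric sequence. For each frame $j$, therefore,
$$\sum_{i:\ j\text{ is bad for }i}\eta_i\le2\min\Big\{\frac{e_j}{\kappa b},\frac1V\Big\}\le Cm_j.$$
Choose a constant $i_*\ge2$ so large that the last terms of (9), summed over $i\ge i_*$, are at most $S/C_1$. The levels $i<i_*$ contribute at most $CH/n$ to (6). Hence
$$\mathcal R\le C(H/n+M).$$

It remains to bound $M$. Let $O_j$ be the diameter of the path over $[(j-2)n,(j+1)n]$. The empirical distribution of a frame has root mean square distance at most $1/b$ from its mean. That mean lies in $\mathcal P$, so projection does not increase the distance. For $j\ge2$ we get $\mathbb Ee_j\le O_j+2/b$, and so
$$\mathbb Em_j\le\frac2n+\min\Big\{\frac{O_j}b,\frac1V\Big\}.$$

Let $j\ge3$. For each $s\in((j-3)n,(j-2)n]$ we have $O_j\le\sum_{k=0}^3\operatorname{osc}_{s+kn}(n)$. Summing over $s$ gives
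$$n\min\Big\{\frac{O_j}b,\frac1V\Big\}\le\sum_{(j-3)n<t\le(j+1)n}\min\Big\{\frac{\operatorname{osc}_t(n)}b,\frac1V\Big\}.$$
Each $t$ occurs for at most four values of $j$. The first three and last two frames contribute at most $n/V\le B$ each to $M$. This proves (a).

**Step 5: part (b).** The candidates are the policies GDL($n$) with $n$ a power of two in $[V,V^2]$. Let $k$ be their number. Divide time into stages, where stage $s$ has $s$ epochs of $s$ slots each.

At the start of an epoch, start every candidate afresh from the current buffer vector. Execute one candidate and simulate the others. Simulation is possible because the states are observed and do not depend on the actions. Draw the executed candidate by exponential weights, restarted at each stage.

The candidates' utilities in an epoch lie in $[-sY,sY]$ and do not depend on that epoch's draw. For rewards in $[0,1]$, exponential weights has expected regret at most $\sqrt{(s/2)\ln k}$ over $s$ rounds [19, Theorem 2.2]. The selection therefore costs $O(s^{3/2}\sqrt{\ln k})$ in stage $s$.

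Apply (a) to a fixed candidate in each epoch, conditionally on the past. Its terms $CB$ add up to $CBs$ in stage $s$. Both overheads are $o(s^2)$, and an unfinished stage is a vanishing fraction of the horizon. So the loss is at most $C$ times the bracket in (2), for every candidate $n$.

Finally, take any $n\le B^2$. If $n<2V$, every candidate's bound is at most $C/V\le2C/n$. Otherwise, the largest candidate $n'\le n$ satisfies $n'\ge n/C$ and $\operatorname{osc}_t(n')\le\operatorname{osc}_t(n)$. This proves (2). ∎

## Appendix C – Proofs of Theorem 2 and Proposition 1

### Upper bounds

The upper bound in Theorem 2(b) is immediate from (2).

For part (a), put $N=(TB^{1-p})^{2/(4-p)}$. Subadditivity of $u\mapsto u^p$ gives $\langle\operatorname{osc}_t(n)^p\rangle\le n/T$. Since $\min\{u,w\}\le u^pw^{1-p}$, the bracket in (2) is at most
$$\frac1n+\frac{n^{1-p/2}}{TB^{1-p}}.$$
Taking $n=\min\{\lceil N\rceil,B^2\}$ gives $C(B^{-2}+N^{-1})$. Taking $n=B^2$ in (2) also gives $C/B$.

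### Preliminaries for the lower bounds

Divide time into blocks of $n$ slots, and write $X_j=X(jn)$. For any policy and any random prices $\lambda_j$, the definition of $g_z$ gives
$$\sum_{t<kn}r(t)\le\sum_{j<k}\ \sum_{t\in\text{block }j}g_{z(t)}(\lambda_j)-\sum_{j<k}\lambda_j\cdot(X_{j+1}-X_j).\tag{10}$$
We will choose $\lambda_j$ after seeing block $j$, in the spirit of information relaxation [17].

Shrink $\theta_{\max}$ so that $|\Lambda(\theta)-\Lambda(\theta')|\ge c|\theta-\theta'|$ on the segment.

**Lemma 3.** For each $|\theta|<\theta_{\max}$ there is a function $\phi_\theta$ on $\mathcal Z$ with $|\phi_\theta|\le C$, $\pi^\theta\cdot\phi_\theta=0$ and $v\cdot\phi_\theta\ge c$. Whenever $|\theta+u|\le\theta_{\max}$, it satisfies
$$\big|g_z(\Lambda(\theta))-g_z(\Lambda(\theta+u))-u\,\phi_\theta(z)\big|\le Cu^2.\tag{11}$$

*Proof.* Use (4) with $q=\pi^\theta$, and put $\phi_\theta(z)=-\bar y_z\cdot\Lambda'(\theta)$. This function is bounded and has mean zero. By Lemma 2(i),
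$$0\le D_z(\Lambda(\theta+u))\le G_q(\Lambda(\theta+u))/\pi_{\min}\le Cu^2.$$
Taylor's formula for $\Lambda$ now gives (11).

Next take $\pi=\pi^{\theta+u}$ in the identity in (3). Its left side is at least $cu^2$, by Assumption 2. By (11), it equals $u^2\,v\cdot\phi_\theta+O(|u|^3)$. Let $u\to0$. ∎

The next lemma is the square-root law of [5] in our setting.

**Lemma 4.** On the constant path $\pi^0$, every policy has loss at least $c/B^2$.

*Proof.* Let $n=K^2B^2$ for a large integer $K$, and let $\Phi_j=\sum_{t\in\text{block }j}\phi_0(z(t))$. We have $\mathbb E\Phi_j^2\ge cn$ and $\mathbb E\Phi_j^4\le Cn^2$. Hölder's inequality gives $\mathbb E|\Phi_j|\ge c\sqrt n$.

Use (10) with $\lambda_j=\Lambda(u_j)$, where $u_j=\operatorname{sign}(\Phi_j)/(K\sqrt n)$. The terms $\Lambda(0)\cdot(X_{j+1}-X_j)$ telescope. By (11), the long-run loss per block is at least
$$\frac cK-\frac C{K^2}-\frac{CB}{K\sqrt n}\ge\frac cK-\frac{2C}{K^2}.$$
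This is a positive constant for a large fixed $K$. ∎

### A random path with weak warnings

We next construct a path on which every jump is preceded by a small shift in the same direction. The shift is too small to detect reliably, but it displaces the buffers just before the price moves. Reacting to weak evidence is costly in the many blocks without a jump, and ignoring it is costly in the others. The jumps nearly form a martingale, which limits the gain from storing ahead of them.

Let $K$ be a large constant. Suppose that
$$n\le B^2,\qquad\frac K{\sqrt n}\le J\le\frac{\sqrt n}{K^2B}.\tag{12}$$
Take a *profile* $\xi_0,\dots,\xi_{n-1}\in[0,J]$ with
$$\sum_i\xi_i\ge\frac{\sqrt n}4,\qquad\sum_i\xi_i^2\le2.\tag{13}$$
Set $f=1/(KJ\sqrt n)$ and $m=\lceil KB/\sqrt n\rceil$. For large $K$, we have $f\le\frac12$ and $mJ\le2/K<\theta_{\max}$.

Let $\theta_0$ be uniform on $\{0,J,\dots,mJ\}$, and let $\theta_{j+1}=\theta_j+J\sig_j$, where we write $\sig_j=\sigma_j$. Given $\theta_j$, the sign $\sigma_j$ takes each of the values $\pm1$ with probability $f/2$ and is otherwise $0$. A sign that would leave the grid is replaced by $0$. This Markov chain is irreducible and stationary. The path is
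$$\pi_{jn+i}=\pi^{\theta_j+\sigma_j\xi_i},\qquad0\le i<n.\tag{14}$$

**Lemma 5.** There is a constant $K$ such that, under (12) and (13), the loss of every policy on the random path (14) has expectation at least $c/n$.

*Proof.* Until $K$ is fixed, constants do not depend on it. Let $\mathcal G_j$ be generated by the policy's random seed, by $\theta_0,\dots,\theta_j$, and by the states in blocks $0,\dots,j$. Then $X_{j+1}$ is $\mathcal G_j$-measurable. Define
$$u_j=J\,\mathbb E[\sigma_j\mid\mathcal G_j],\qquad\hat\theta_j=\theta_j+u_j=\mathbb E[\theta_{j+1}\mid\mathcal G_j].$$
We use $\lambda_j=\Lambda(\hat\theta_j)$ in (10).

*The posterior moves little.* Condition on $\theta_j$, and let $\mathbb E_0$ denote expectation given $\sigma_j=0$. Let $Z_\pm$ be the likelihood ratio of the states of block $j$ under $\sigma_j=\pm1$, relative to $\sigma_j=0$. Set it to zero for a forbidden sign. By (13),
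$$\mathbb E_0Z_\pm^2\le\prod_i(1+\xi_i^2/\pi_{\min})\le C.$$
The mixture over $\sigma_j$ has likelihood ratio $Z\ge1-f\ge\frac12$. Bayes' rule gives $u_j=Jf(Z_+-Z_-)/(2Z)$. Therefore
$$\mathbb E[u_j^2\mid\theta_j]=\mathbb E_0[Zu_j^2]\le Cf^2J^2.\tag{15}$$

*The dual term.* Let $\Phi_j=\sum_{t\in\text{block }j}\phi_{\theta_j}(z(t))$, which is $\mathcal G_j$-measurable. By Lemma 3,
$$\mathbb E[u_j\Phi_j]=J\,\mathbb E[\sigma_j\Phi_j]=J\,\mathbb E\big[\sigma_j^2\,v\cdot\phi_{\theta_j}\big]\sum_i\xi_i\ge cfJ\sqrt n.$$
By Lemma 2(i) and (13),
$$\sum_{t\in\text{block }j}\mathbb E\big[U(\pi_t)-g_{z(t)}(\Lambda(\theta_j))\big]=-\sum_{t\in\text{block }j}\mathbb E\,G_{\pi_t}(\Lambda(\theta_j))\ge-Cf.$$
Combining these bounds with (11) and (15) gives
$$\sum_{t\in\text{block }j}\mathbb E\big[U(\pi_t)-g_{z(t)}(\lambda_j)\big]\ge cfJ\sqrt n-Cnf^2J^2-Cf.\tag{16}$$

*The storage term.* Summation by parts gives
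$$\sum_{j<k}\lambda_j\cdot(X_{j+1}-X_j)=-\sum_{j<k-1}X_{j+1}\cdot(\lambda_{j+1}-\lambda_j)+O(B).$$
By the tower property, $\mathbb E[\hat\theta_{j+1}-\hat\theta_j\mid\mathcal G_j]=J\,\mathbb E[\sigma_{j+1}\mid\mathcal G_j]$. The sign has mean zero except at the two ends of the grid, where its mean has absolute value $f/2$. The ends have total probability $2/(m+1)$. So this conditional expectation has mean absolute value at most $fJ/m$.

Also, $\hat\theta_{j+1}-\hat\theta_j=J\sigma_j+u_{j+1}-u_j$ has second moment at most $9fJ^2$. Taylor's formula for $\Lambda$ and the $\mathcal G_j$-measurability of $X_{j+1}$ now give
$$\big|\mathbb E\,X_{j+1}\cdot(\lambda_{j+1}-\lambda_j)\big|\le CB\,(fJ/m+fJ^2).\tag{17}$$

*Conclusion.* Recall that $fJ\sqrt n=1/K$. By (10), (16) and (17), the long-run expected loss per block is at least
$$\frac1K\Big[c-\frac CK-\frac C{J\sqrt n}-\frac{CB}{m\sqrt n}-\frac{CBJ}{\sqrt n}\Big]\ge\frac1K\Big[c-\frac{4C}K\Big].$$
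Fix $K$ large enough to make this positive. Per-slot losses are bounded, so the reverse Fatou lemma gives the same lower bound for the expectation of the limit superior. ∎

### The lower bound in Theorem 2(a)

Take $n=\lceil\max\{K^3B,\,2KN\}\rceil$, with $N$ as above. Constant paths belong to the class, so Lemma 4 gives the bound $c/B^2$. It remains to prove the bound $c/n$. If $n>B^2$, this also follows from Lemma 4.

Otherwise, take $J=\sqrt n/(K^2B)$ and $\xi_i=1/\sqrt n$. Conditions (12) and (13) hold. Each nonzero sign causes two changes of size at most $J$. By subadditivity and the ergodic theorem, almost surely
$$\langle|\pi_{t+1}-\pi_t|^p\rangle\le\frac{2fJ^p}n=\frac{2K^{1-2p}B^{1-p}}{n^{(4-p)/2}}\le\frac1T.$$
The random path thus lies in $\mathcal V_p(T)$ almost surely. By Lemma 5, every policy loses at least $c/n$ on some path of this class. ∎

### The lower bound in Theorem 2(b)

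Let $\delta$ be the minimum in the statement. Since $\omega\le2$, we have $\delta\le3/B$. Take $n=\lceil K'/\delta\rceil$ for a large constant $K'\ge3K^3$. If $n>B^2$, then $\delta\le K'/B^2$, and Lemma 4 suffices.

Otherwise, take
$$J=\frac K{\sqrt n},\qquad\xi_i=\max\Big\{\frac i{n^{3/2}},\ J-\frac{K^3(n-i)}{n^{3/2}}\Big\}.$$
Condition (12) holds because $n\ge K^3B$. The second expression in $\xi_i$ is positive for at most $n/K^2$ indices, so (13) holds too.

We claim that almost surely, for all $l\ge1$,
$$\langle\operatorname{osc}_t(l)\rangle\le C\tau(l),\qquad\tau(l)=\begin{cases}l/n^{3/2},&l\le n,\\ \sqrt l/n,&n\le l\le B^2,\\ B/n,&l\ge B^2,\end{cases}$$
where $C$ does not depend on $K'$.

- The formula for the profile equals $0$ at $i=0$ and $J$ at $i=n$. So the path moves by at most $K^3n^{-3/2}$ per slot, which gives the first case.
- The chain $\theta_j/J$ is a lazy symmetric random walk on $\mathbb Z$, folded onto $\{0,\dots,m\}$ by a 1-Lipschitz map. Doob's inequality gives $\mathbb E\operatorname{osc}_t(l)\le CJ\sqrt{l/n}$ for $l\ge n$. The ergodic theorem then gives the second case.
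- The whole path has diameter at most $mJ\le2K^2B/n$, which gives the third case.

For $n\le l\le B^2$, we have $1/l\le\delta/2$. The definition of $\delta$ then gives
$$\omega(l)\ge\frac{\delta\sqrt l}2\ge\frac{K'}2\,\tau(l).$$
The two monotonicity properties of $\omega$ extend the bound $\omega(l)\ge K'\tau(l)/2$ to all $l$. For large $K'$, the random path therefore lies in $\mathcal C(\omega)$ almost surely. Lemma 5 gives $\epsilon^*\ge c/n\ge c'\delta$. ∎

### Proof of Proposition 1

For the upper bound, use $\lambda(t)=-x(t)/V$ with $C_0\ge4(2Y+1)/\rho$. The argument of Step 1 in Appendix B gives $S_t\ge0$. Telescoping $|x(t)|^2/(2V)$ then bounds the loss by $Y^2/(2V)$.

For the lower bound, $U(\pi)$ is the value of a linear program whose feasible set does not depend on $\pi$. So $U$ is the minimum of finitely many functions of the form $\pi\mapsto g_\pi(\lambda)$. Since $U$ is not affine and $\mathcal P$ is connected, some $\pi\in\mathcal P$ has two minimizers $\lambda,\lambda'$ with $g_z(\lambda)\ne g_z(\lambda')$ for some $z$. The difference $g_z(\lambda)-g_z(\lambda')$ has mean zero and positive variance under $\pi$.

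On the constant path $\pi$, use (10) with $n=K^2B^2$. In each block, choose whichever of $\lambda,\lambda'$ gives the smaller dual sum. By the moment bound used in Lemma 4, the loss per block is at least $c\sqrt n-CB$. For a large constant $K$, this is at least $c'/B$ per slot. ∎
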